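# OPPORTUNITY COST IN MARKOV CONTROL PROCESSES WITH UNBOUNDED COSTS: FROM GEOMETRIC ERGODICITY TO THE CRITICAL EXPONENT 1/3

Claude

*Autonomous unpublished manuscript*

*Abstract.* Under uniform geometric ergodicity, Hernández-Lerma and Vega-Amaya showed that a single policy stays within a bounded amount of the optimal $n$-stage cost for all $n$; that is, its *opportunity cost* is finite. We study how far the rate of ergodicity can be lowered. The models have Borel state spaces, compact action sets, the usual continuity properties and possibly unbounded costs, and convergence is measured in a norm whose weight dominates the cost. If the rate is assumed for the *deterministic* stationary policies, it cannot be lowered at all: for every subgeometric rate there is a countable two-action model in which all policies have infinite opportunity cost. If it is assumed for the *randomized* stationary policies, the critical rates are $\exp(-\kappa n^{1/3})$. For $\kappa>4.09$, canonical and bias-optimal policies exist and have finite opportunity cost, while for $\kappa<3.21$ there is again a counterexample.

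*Mathematics Subject Classification*: 93E20, 90C40, 60J05.

*Key words and phrases*: Markov control processes, opportunity cost, bias optimality, subgeometric ergodicity, randomized stationary policies.

## 1. Introduction

A controller who does not know when the process will stop needs one policy that does well for all long horizons. The average cost criterion ignores any loss that is small compared with the horizon. Flynn (1980) proposed to measure the loss itself. The *opportunity cost* of a policy is the upper limit of the difference between its $n$-stage cost and the least possible $n$-stage cost.

Hernández-Lerma and Vega-Amaya (1998), cited below as HV, studied this criterion for Markov control processes on Borel spaces with unbounded costs. Their hypotheses make the deterministic stationary policies geometrically ergodic, with common constants. They proved that average optimal stationary policies have finite opportunity cost. They also proved that, among stationary policies, minimizing this cost is equivalent to bias optimality, to overtaking optimality, and to optimality in the sense of Dutta (1991).

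In their last section, HV doubt that the hypotheses can be much weakened, since the known arguments need exponential convergence or solutions of Poisson's equation. But Poisson's equation only requires a summable rate, and subgeometric rates are well understood for uncontrolled chains [Tuominen and Tweedie (1994), Douc *et al.* (2004)]. One might therefore expect a high enough polynomial rate to suffice.

We show that it does not, and that the rate required depends on the class of policies for which it is assumed. For deterministic stationary policies, the class used by HV, a rate guarantees a finite opportunity cost if and only if it is geometric (Theorem 3.1). For randomized stationary policies, the rate $\exp(-n^p)$ suffices if $p>1/3$ and does not if $p<1/3$. Within the family $\exp(-\kappa n^{1/3})$, the change occurs between $\kappa=3.21$ and $\kappa=4.09$ (Theorem 4.1). The counterexamples have costs unbounded in both directions, as HV allow. In them the optimality equation holds and Dutta's criterion has a finite, attained optimum, so they separate Flynn's criterion from Dutta's.

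The related work known to us either keeps geometric ergodicity [Hernández-Lerma and Lasserre (1999), Chapter 10; Hilgert and Hernández-Lerma (2003)] or uses hypotheses of another kind. These include drift inequalities valid for all actions or kernels at once [Hordijk and Sladký (1977), Andrieu *et al.* (2015)] and sign or growth conditions on the cost [Sennott (1991), Arapostathis and Borkar (2019)]. The counterexamples of Brown (1965) and Nowak and Vega-Amaya (1999) concern overtaking in geometrically ergodic models. Li *et al.* (2021) compare stationary with nonstationary policies in finite models, with factors that depend on the size of the model. Our main tool, Theorem 4.3, is a comparison of this type whose constant does not depend on the model. We know of no earlier result that locates either threshold.

Section 2 contains the model and the definitions. Sections 3 and 4 state the results for deterministic and randomized stationary policies. The positive results are proved in Section 5, and the examples are constructed in Section 6. Section 7 lists what is left open.

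**REMARK 1.1.** Several tools are borrowed. Disintegrating an occupation measure to obtain a stationary policy is classical [see Dufour and Prieto-Rumeau (2023)]; we apply it after a Doob transform. Inequality (13) is a discrete relative of Moser's (1961) estimate for the logarithm of a supersolution. Lemma 6.2 uses Agmon's (1982) exponential weights and reflects the bound of Carne (1985) and Varopoulos (1985) for reversible chains. The device of waiting in a state and leaving just before the horizon appears in Li *et al.* (2021). Finally, Lemma 5.2 uses the vanishing discount method, together with the reduction of bias optimality to a second average cost problem, which HV attribute to Nowak.

**REMARK 1.2.** *Notation.* For a measurable $v\ge1$, $L_v$ is the Banach space of measurable functions $u$ with $\|u\|_v:=\sup|u|/v<\infty$. For a signed measure $\nu$ we write $\nu u:=\int u\,d\nu$ and $\|\nu\|_v:=|\nu|v$. The letter $c$ denotes positive finite constants that may change from line to line.

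## 2. Preliminaries

Let $(X,A,\{A(x)\},Q,C)$ be a Markov control model. The spaces $X$ and $A$ are Borel, the sets $A(x)$ are nonempty, and $\mathbb K:=\{(x,a):a\in A(x)\}$ is a Borel set. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and the cost $C$ is measurable on $\mathbb K$. Put
$$Qu(x,a):=\int u(y)\,Q(dy|x,a),\qquad \bar Pu(x):=\sup_{a\in A(x)}Qu(x,a).$$

We write $\Pi$ for the set of all randomized, history-dependent policies $\sigma$. The randomized stationary policies $\varphi$ form the set $\Phi$, and the deterministic stationary policies $f$ form $\mathbf F\subset\Phi$. The transition kernel of the state process under $\varphi$ is $P_\varphi$, and $C_f(x):=C(x,f(x))$.

**ASSUMPTION 2.1.** There are finite measurable functions $1\le W\le V$ such that, for each $x\in X$:

(a) $A(x)$ is compact;

(b) $C(x,\cdot)$ is lower semicontinuous (l.s.c.);

(c) $Qu(x,\cdot)$ is continuous for each bounded measurable $u$;

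(d) $QV(x,\cdot)$ is finite and continuous;

(e) $|C(x,\cdot)|\le W(x)$.

**DEFINITION 2.2.** A *rate* is a nondecreasing unbounded sequence $g$ with $g(0)=1$ and $g(n+1)/g(n)$ nonincreasing. It is *geometric* if this ratio has a limit greater than $1$, and *subgeometric* otherwise.

Every rate satisfies $g(m+n)\le g(m)g(n)$.

**DEFINITION 2.3.** Let $\Gamma$ be $\mathbf F$ or $\Phi$. *Condition* $E(\Gamma,g)$ holds if each $\varphi\in\Gamma$ has an invariant probability measure $\mu_\varphi$ and, for some constant $M$,
$$\|P_\varphi^n(x,\cdot)-\mu_\varphi\|_W\le \frac{MV(x)}{g(n)}\qquad\text{for all }\varphi\in\Gamma,\ x\in X,\ n\ge0.\tag{1}$$

**REMARK 2.4.** The hypotheses of HV imply Assumption 2.1 and $E(\mathbf F,g)$ with $W=V$ and $g$ geometric; see their (5) and (8). Two weights are needed to speak of slower rates. Indeed, if $W=V$, then (1) bounds an operator norm, and submultiplicativity makes the convergence geometric.

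The $n$-stage costs are
$$J_n(\sigma,x):=E_x^\sigma\sum_{t<n}C(x_t,a_t),\qquad J_n^*(x):=\inf_\Pi J_n(\sigma,x).$$
They are well defined under the hypotheses of each theorem about them below. Let $J^*(x):=\inf_\Pi\limsup_n J_n(\sigma,x)/n$. A policy attaining this infimum for every $x$ is *AC-optimal*. The *opportunity cost* and *Dutta's cost* are
$$\mathrm{OC}(\sigma,x):=\limsup_n\,[J_n(\sigma,x)-J_n^*(x)],\qquad D^u(\sigma,x):=\limsup_n\,[J_n(\sigma,x)-nJ^*(x)].$$
A policy $f$ is *overtaking optimal in* $\mathbf F$ if $\limsup_n[J_n(f,x)-J_n(f',x)]\le0$ for all $f'\in\mathbf F$ and $x\in X$.

A *canonical triplet* $(\varrho^*,h,f)$ consists of a constant, a function and a policy in $\mathbf F$ such that
$$\varrho^*+h=Th=C_f+P_fh,\qquad\text{where } Tu(x):=\min_{a\in A(x)}[C(x,a)+Qu(x,a)].\tag{2}$$
Suppose that $E(\mathbf F,g)$ holds with $\sum1/g(n)<\infty$. Then $f\in\mathbf F$ has average cost $J(f):=\mu_fC_f$ and *bias* $h_f:=\sum_{t\geq0}[P_f^tC_f-J(f)]$. It is *bias-optimal* if it is AC-optimal and $h_f\le h_{f'}$ for every AC-optimal $f'\in\mathbf F$.

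The next definition collects the conclusions of HV whose range of validity we study [their Theorem 3.5(a), Lemma 4.10(a) and Theorem 4.12].

**DEFINITION 2.5.** A model is *regular* if:

(a) there is a canonical triplet $(\varrho^*,h,f)$ with $h\in L_V$, and $J^*\equiv\varrho^*$;

(b) $\sup_n\|J_n^*-n\varrho^*\|_V<\infty$, and $\sup_n\|J_n(f,\cdot)-J_n^*\|_V<\infty$ for every AC-optimal $f\in\mathbf F$;

(c) a bias-optimal policy exists, and for $f\in\mathbf F$ the following are equivalent: $f$ is bias-optimal; $f$ is overtaking optimal in $\mathbf F$; $f$ minimizes $D^u(\cdot,x)$ over $\mathbf F$ for all $x$; $f$ minimizes $\mathrm{OC}(\cdot,x)$ over $\mathbf F$ for all $x$, with a finite value.

**DEFINITION 2.6.** Let $0<\omega_n\to\infty$. An *$\omega_n$-counterexample* is a model with countably many states and two actions that satisfies Assumption 2.1 and the following:

(a) $J^*\equiv0$, and there is a canonical triplet $(0,h,f)$ with $D^u(f,\cdot)=h=\inf_\Pi D^u(\sigma,\cdot)$;

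(b) for each $x$, $J_n^*(x)\le-\omega_n$ for all large $n$;

(c) for each $\sigma\in\Pi$ and each $x$, the inequality $J_n(\sigma,x)-J_n^*(x)\ge\omega_n$ holds for all but $O(\log N)$ of the horizons $n\le N$.

In such a model $\mathrm{OC}(\sigma,x)=\infty$ for every policy and every initial state.

## 3. Rates for deterministic stationary policies

For the class of policies used by HV, no slower rate can replace the geometric one.

**THEOREM 3.1.** *Let $g$ be a rate.*

(a) *If $g$ is geometric, every model satisfying Assumption 2.1 and $E(\mathbf F,g)$ is regular.*

(b) *If $g$ is subgeometric, then for every sequence $0<\omega_n\to\infty$ with $\omega_n/n\to0$ there is an $\omega_n$-counterexample satisfying $E(\mathbf F,g)$.*

Part (a) is a modest extension of HV. We need it to show that the failure in (b) is caused by the rate, and not by the use of two weights or by the absence of a drift condition.

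Unbounded costs are essential in (b), as the next result shows.

**PROPOSITION 3.2.** *If Assumption 2.1 and $E(\mathbf F,g)$ hold with $W\equiv1$ and $g(n)=(1+n)^p$, where $p>2$, then the model is regular.*

## 4. Rates for randomized stationary policies

The example behind Theorem 3.1(b) has states in which one may wait or leave. A deterministic stationary policy cannot wait for a while and then leave, but a randomized one can. This suggests that $E(\Phi,g)$ may be enough for slower rates. Put
$$g_\kappa(n):=\exp(\kappa n^{1/3}),\qquad \kappa_0:=\tfrac32\,\pi^{2/3}=3.217\ldots,\qquad \kappa_1:=\tfrac32\left(\tfrac92\right)^{2/3}=4.088\ldots$$

**THEOREM 4.1.** (a) *If $\kappa>\kappa_1$, every model satisfying Assumption 2.1 and $E(\Phi,g_\kappa)$ is regular.*

(b) *If $0<\kappa<\kappa_0$ and $0<\theta<1-(\kappa/\kappa_0)^{3/2}$, there is an $n^\theta$-counterexample satisfying $E(\Phi,g_\kappa)$.*

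Comparing $\exp(n^p)$ with $g_\kappa$ for large and for small $\kappa$ gives the critical exponent.

**COROLLARY 4.2.** *Let $g(n)=\exp(n^p)$ with $0<p\le1$. If $p>1/3$, Assumption 2.1 and $E(\Phi,g)$ imply regularity. If $p<1/3$, then for every $\theta\in(0,1)$ there is an $n^\theta$-counterexample satisfying $E(\Phi,g)$.*

The difficulty in Theorem 4.1(a) is that the hypothesis concerns stationary policies, while $J_n^*$ is attained by nonstationary ones. For a Borel set $S\subset X$ define
$$\tau:=\min\{t\ge1:x_t\in S\},\qquad U_n(x):=\sup_{\sigma\in\Pi}E_x^\sigma\sum_{n\le t<\tau}W(x_t).\tag{3}$$
The following inequality connects the two classes. It uses no ergodicity.

**THEOREM 4.3.** *Let Assumption 2.1 hold, let $\kappa>0$, and suppose that*
$$H(x):=\sup_{\varphi\in\Phi}E_x^\varphi\sum_{t<\tau}g_\kappa(t)W(x_t)<\infty\qquad\text{for all }x\in X.$$
*Then for $0<\gamma<(\kappa/\kappa_1)^{3/2}$,*
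$$U_n(x)\le c(\kappa,\gamma)\,n^{-\gamma}H(x)\qquad\text{for all }n\ge1,\ x\in X,\tag{4}$$
*where $c(\kappa,\gamma)$ depends only on $\kappa$ and $\gamma$.*

**REMARK 4.4.** (a) The drop from a stretched exponential to a power is unavoidable: (4) is false for $\gamma>(\kappa/\kappa_0)^{3/2}$. See Remark 6.3.

(b) Here is an informal explanation of the exponent. Consider a corridor in which each step at depth $i$ ends the excursion with probability of order $1/i$. A policy with a clock can walk to depth $m$ and back, and it survives with a probability that is a power of $m$. Under a stationary policy the walk is reversible. Ignoring constants, a round trip of $t$ steps then has probability at most about $\exp(-m^2/t)$, and survival costs a further factor $\exp(-t/m)$. The best depth is $m=t^{2/3}$, which gives $\exp(-t^{1/3})$.

## 5. Proofs

Assumption 2.1 is in force throughout this section. We use three standard facts.

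- If $u\in L_V$, then $Qu(x,\cdot)$ is continuous, because both functions $Q(\|u\|_VV\pm u)(x,\cdot)$ are l.s.c.
- If $u_k\to u$ pointwise and $\sup_k\|u_k\|_V<\infty$, then $\bar P|u_k-u|\to0$ pointwise. This is Dini's theorem applied to $Q(\sup_{m\ge k}|u_m-u|)(x,\cdot)$.
- Let a Borel subset of $X\times A$ have nonempty compact sections. A real Borel function on it that is l.s.c. on each section has a Borel minimizing selector [Himmelberg *et al.* (1976)].

For $S$ as in (3), put $K_\varphi u:=P_\varphi(1_{S^c}u)$ and $\bar Ku:=\bar P(1_{S^c}u)$. Thus $K_\varphi^tu(x)=E_x^\varphi[u(x_t);t<\tau]$.

Replace $W$ in (3) by $W\wedge N$ and cut the sum at $t=N$. By dynamic programming, this truncated problem has an optimal deterministic Markov policy, and its value increases to $U_n$ as $N\to\infty$. Hence $U_n$ is measurable, and
$$U_{n+1}=\bar KU_n,\qquad U_0=W+U_1.\tag{5}$$

The first lemma turns ergodicity into a bound on excursions under stationary policies.

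**LEMMA 5.1.** *Suppose $E(\Gamma,g)$ holds. There is a set $S=\{V\le R\}$ such that*
$$\sup_{\varphi\in\Gamma}E_x^\varphi\sum_{t<\tau}\tilde g(t)W(x_t)\le cV(x)\qquad\text{for all }x\in X\tag{6}$$
*in each of the following cases, with $c$ depending on $\tilde g$:*

(i) *$\tilde g$ is a subgeometric rate with $\sum\tilde g(t)/g(t)<\infty$;*

(ii) *$g$ is geometric and $\tilde g(t)=\lambda^t$, with $\lambda>1$ close enough to $1$.*

*Proof.* Fix a state $x^*$. By (1) with $n=0$, the number $b:=\sup_\Gamma\mu_\varphi W$ is finite. Choose $n$ with $MV(x^*)/g(n)\le1/4$. Applying Dini's theorem $n$ times, we find $R$ with $\bar P^n1_{\{V>R\}}(x^*)\le1/4$. Then $\mu_\varphi(S^c)\le1/2$ for all $\varphi\in\Gamma$.

Fix $\varphi$, and put $w_0:=W+2b1_{S^c}$ and $w:=w_0-\mu_\varphi w_0$. Since $\mu_\varphi w_0\le2b$, we have $w\ge W$ off $S$ and $w\ge W-2b$ on $S$. By (1), the functions $d_t:=P_\varphi^tw$ satisfy $|d_t|\le(1+2b)MV/g(t)$. By the strong Markov property,
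$$E_x^\varphi[w(x_t);t<\tau]=d_t(x)-E_x^\varphi[d_{t-\tau}(x_\tau);\tau\le t].$$
Multiply this identity by the bounded submultiplicative sequence $k(t):=\tilde g(t\wedge N)$ and sum over $t$. With $B:=(1+2b)M\sum\tilde g(t)/g(t)$, we obtain
$$I:=E_x^\varphi\sum_{t<\tau}k(t)W(x_t)\le 2b+BV(x)+BR\,E_x^\varphi[k(\tau);\tau<\infty]<\infty.$$

The ratio $\tilde g(n)/\sum_{t<n}\tilde g(t)$ tends to $0$ in case (i). In case (ii) it tends to $\lambda-1$, while $B$ stays bounded as $\lambda\downarrow1$. So in both cases there is an $m$ such that the ratio is at most $1/(2BR)$ for $n>m$. The same bound holds for $k$, because $k(t)/k(n)\ge\tilde g(t)/\tilde g(n)$ for $t<n$. Therefore
$$I\le2b+BV(x)+BR\,\tilde g(m)+I/2.$$
Letting $N\to\infty$ gives (6). ■

The second lemma identifies the bound that is needed under all policies.

**LEMMA 5.2.** *Suppose $E(\mathbf F,g)$ holds with $\sum n/g(n)<\infty$. If $\sum_n\|U_n\|_V<\infty$ for some set $S=\{V\le R\}$, then the model is regular.*

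*Proof.* Put $U:=U_0$, $U':=\sum_nU_n$, $s_n:=R\|U_n\|_V$ and $s:=\sum_ns_n$. Both $U$ and $U'$ belong to $L_V$. By (5), $\bar PU_k\le U_{k+1}+s_k$, and hence $\bar P^nU_k\le U_{k+n}+\sum_{j<n}s_{k+j}$. It follows that
$$\bar P^nU\le(1+s)U,\qquad \bar P^nU'(x)=o(n)\quad\text{for each }x.\tag{7}$$

We also need the fact that
$$P_f^nu\to\mu_fu\ \text{ pointwise},\qquad |\mu_fu|\le s\|u\|_U\qquad(f\in\mathbf F,\ u\in L_U).\tag{8}$$
To see this, decompose according to the last visit to $S$:
$$P_f^nu=K_f^nu+\sum_{j<n}P_f^{n-j}(1_SK_f^ju).$$
Here $|K_f^nu|\le\|u\|_UU_n\to0$ and $|1_SK_f^ju|\le\|u\|_Us_j$. So (1) gives $P_f^nu\to\sum_j\mu_f(1_SK_f^ju)$. The limit is the integral of $u$ against a measure, and taking $u$ bounded shows that this measure is $\mu_f$. This proves (8).

*Step 1: vanishing discount.* Let $(y,Y)$ be $(W,U)$ or $(U,U')$. In both cases $\sum_tK_f^ty\le Y$ for all $f$. Let $A'(x)\subset A(x)$ be nonempty compact sets with a Borel graph, and let $C'$ be a measurable cost that is l.s.c. in the action. Write $\mathbf F'$ and $T'$ for the corresponding stationary policies and operator. Suppose that, for a constant $k$ and numbers $j(f)$,
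$$|C'|\le ky,\qquad |j(f)|\le k,\qquad \sum_t|P_f^tC'_f-j(f)|\le kV\qquad(f\in\mathbf F').\tag{9}$$
Put $j^*:=\inf_{\mathbf F'}j(f)$. We claim that there are functions $\underline h\le\bar h$ in $L_Y$ with
$$T'\underline h\le j^*+\underline h,\qquad T'\bar h\ge j^*+\bar h.\tag{10}$$

Let $0<\alpha<1$. By (7), some power of the map $u\mapsto T'(\alpha u)$ is a contraction of $L_U$. Iterating the fixed point equation shows that the fixed point is $v_\alpha=\min_{\mathbf F'}\sum_t\alpha^tP_f^tC'_f$.

The function $h_{\alpha,f}:=\sum_t\alpha^t[P_f^tC'_f-j(f)]$ is bounded by $kR$ on $S$. Stopping at $\tau$ therefore gives $|h_{\alpha,f}|\le2kY+kR$. The same bound holds for
$$h_\alpha:=v_\alpha-\frac{j^*}{1-\alpha}=\min_{\mathbf F'}\Big[h_{\alpha,f}+\frac{j(f)-j^*}{1-\alpha}\Big].$$
Moreover, $j^*+h_\alpha=T'(\alpha h_\alpha)$. Let $\underline h$ and $\bar h$ be the lower and upper limits of $h_\alpha$ along a sequence $\alpha\uparrow1$. The operator $T'$ is monotone, and it is continuous under $V$-bounded pointwise convergence. This gives (10).

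*Step 2: the optimality equation.* By (1), Step 1 applies to the original model with $y=W$ and $j(f)=J(f)$. Put $\varrho^*:=j^*$. By (10), the sequence $T^n\underline h-n\varrho^*$ is nonincreasing. By (10) and (7),
$$T^n\underline h-n\varrho^*\ge T^n\bar h-n\varrho^*-\bar P^n(\bar h-\underline h)\ge-cU.$$
Its limit $h$ therefore lies in $L_U$ and satisfies $Th=\varrho^*+h$.

Let $A^*(x)$ be the compact set of minimizing actions in $Th(x)$, and let $\mathbf F^*$ be the nonempty set of policies $f\in\mathbf F$ with $f(x)\in A^*(x)$ for all $x$. Since $J_n^*=T^n0$ and $T^nh=n\varrho^*+h$, we have
$$|J_n^*-n\varrho^*-h|\le\bar P^n|h|\le cU.$$
Iterating the equation for $h$ also gives, for every $f\in\mathbf F$,
$$J_n(f,\cdot)-n\varrho^*\ge h-P_f^nh,\qquad\text{with equality if }f\in\mathbf F^*.\tag{11}$$
Hence $J^*\equiv\varrho^*$, and the policies in $\mathbf F^*$ are AC-optimal. By (1), $J_n(f,\cdot)-nJ(f)\to h_f$ in $L_V$. This proves (a) and (b) of Definition 2.5.

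*Step 3: the equivalences.* If $J(f)>\varrho^*$, then $J_n(f,x)-n\varrho^*\to\infty$, so $f$ has none of the four properties in Definition 2.5(c). If $f$ and $f'$ are AC-optimal, then
$$D^u(f,\cdot)=h_f,\qquad \mathrm{OC}(f,\cdot)=h_f-\liminf_n(J_n^*-n\varrho^*),\qquad J_n(f,\cdot)-J_n(f',\cdot)\to h_f-h_{f'}.$$
The lower limit is finite by Step 2. So the four properties are equivalent.

*Step 4: a bias-optimal policy.* Let $f\in\mathbf F^*$. By (8) and (11), $h_f=h-\mu_fh$ and
$$|P_f^nh-\mu_fh|\le MV\sum_{t\ge n}1/g(t).$$
Thus (9) holds with $A'=A^*$, $C'=-h$, $y=U$ and $j(f)=-\mu_fh$. By (10), there are $w\in L_{U'}$ and $f^*\in\mathbf F^*$ with $-h+P_{f^*}w\le j^*+w$. Iterate this inequality $n$ times, divide by $n$, and use (7) and (8). We find that $f^*$ maximizes $\mu_fh$ over $\mathbf F^*$.

Now let $f\in\mathbf F$ be any AC-optimal policy. The nonnegative function $C_f+P_fh-\varrho^*-h$ has $\mu_f$-integral zero. Replace $f$ by $f^*$ on the $\mu_f$-null set where this function is positive. The resulting policy $f'$ is in $\mathbf F^*$ and leaves $\mu_f$ invariant, so $\mu_{f'}=\mu_f$ by (1). By (8) and (11),
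$$h_f\ge h-\mu_fh=h-\mu_{f'}h\ge h-\mu_{f^*}h=h_{f^*}.\qquad■$$

*Proof of Theorem 3.1(a).* Take $S$ and $\lambda$ from Lemma 5.1(ii). For $N\ge1$, define bounded functions $v_0:=0$ and $v_{m+1}:=W\wedge N+\lambda\bar Kv_m$. They increase with $m$. If $f$ attains the maximum in $\bar Kv_m$, then $v_m\le W+\lambda K_fv_m$. Hence
$$v_m\le\sum_{t<n}\lambda^tK_f^tW+(\sup v_m)\,\lambda^nK_f^nW\qquad\text{for all }n.$$
By (6), the last term tends to $0$, and so $v_m\le cV$. Letting $m,N\to\infty$, we see that $E_x^\sigma\sum_{t<\tau}\lambda^tW(x_t)\le cV(x)$ for every $\sigma\in\Pi$. Thus $U_n\le c\lambda^{-n}V$, and Lemma 5.2 applies. ■

*Proof of Proposition 3.2.* Choose $q$ with $2<q<p$. Lemma 5.1(i), with $\tilde g(t)=(1+t)^{q-1}$, gives $K_f^t1\le c(1+t)^{-q}V$ for all $f\in\mathbf F$. Put $u_k:=\bar K^k1$, a nonincreasing sequence. Since $U_n\le\sum_{k\ge n}u_k$, by Lemma 5.2 it suffices to prove $k^qu_k\le cV$.

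Fix $x$. We need only consider those $k\ge1$ for which $i^qu_i(x)\le k^qu_k(x)$ for all $i\le k$. Put $r:=q+2$ and
$$w:=\max_{1\le i\le k}(i/k)^ru_i,\qquad v:=\frac{r^2}{k^2}\sum_{i=1}^k(i/k)^qu_i.$$
At each state, take the least index $i$ attaining the maximum in $w$, and let $f$ choose an action attaining the maximum in $\bar Ku_{i-1}=u_i$. At that state,
$$w\le K_fw+\frac rk(i/k)^{r-1}u_i\le K_fw+v.$$
Also $w\le1$, $K_fv\le v$ and $v(x)\le r^2u_k(x)/k$. Therefore
$$u_k(x)\le w(x)\le K_f^t1(x)+tr^2u_k(x)/k\qquad\text{for all }t.$$
Taking $t=\lfloor k/(2r^2)\rfloor$ gives $u_k(x)\le2K_f^t1(x)\le ck^{-q}V(x)$. ■

*Proof of Theorem 4.3.* Fix $x$, $n\ge1$ and $N\ge n$. By the truncation described before (5), we may assume that $W$ is bounded. It then suffices to estimate
$$p:=E_x^\sigma\sum_{n\le t\le N,\ t<\tau}W(x_t)$$
for a deterministic Markov policy $\sigma=\{f_t\}$. We may assume that $p>0$. Fix numbers $\gamma<\gamma_1<\gamma_2<\gamma_0:=(\kappa/\kappa_1)^{3/2}$.

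*Step 1: a stationary policy associated with $\sigma$.* Adjoin a point $\partial$ to $X$, and define the finite kernel
$$\tilde K(\cdot|y,a):=Q(\cdot\cap S^c|y,a)+W(y)\delta_\partial(\cdot),\qquad(y,a)\in\mathbb K.$$
Put $b_{N+1}:=0$ on $X$. For $0\le t\le N$, put
$$b_{t+1}(\partial):=1_{\{t\ge n\}},\qquad b_t(y):=\tilde Kb_{t+1}(y,f_t(y))\quad(y\in X).$$
Then $b_0(x)=p$.

Let $\{y_t\}$ be the Markov chain with $y_0=x$ whose transition law at time $t$ is
$$\frac{b_{t+1}(y')\,\tilde K(dy'|y,f_t(y))}{b_t(y)}.$$
Stop it at the time $\zeta$ at which it reaches $\partial$, and write $\hat E$ for its expectation. Almost surely, $n<\zeta\le N+1$ and $b_t(y_t)>0$ for all $t\le\zeta$.

Let $\nu$ be the finite measure on $\mathbb K$ defined by $\nu(\cdot):=\hat E\sum_{t<\zeta}1\{(y_t,f_t(y_t))\in\cdot\}$. Disintegrate it as $\nu(dy,da)=\nu_X(dy)\varphi(da|y)$, with $\varphi\in\Phi$. Let $\tilde K_\varphi$ be the kernel $\tilde K$ averaged with respect to $\varphi$.

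*Step 2: two supersolutions for $\varphi$.* On $X$, define
$$u_1:=\sum_{t\ge0}g_{\kappa/3}(t)K_\varphi^tW,\qquad u_2:=\sum_{t\ge0}g_\kappa(t)K_\varphi^tW,$$
so that $1\le u_1\le u_2\le H$. Put $u_1(\partial)=u_2(\partial):=1/2$ and $F:=\log(u_2/u_1)\ge0$.

For $y\in X$, let $m_y(t):=g_{\kappa/3}(t)K_\varphi^tW(y)/u_1(y)$. This is a probability distribution on the nonnegative integers. Put $s(0):=1/2$, and $s(t):=1-g_{\kappa/3}(t-1)/g_{\kappa/3}(t)$ for $t\ge1$. Shifting the index of summation gives
$$\tilde K_\varphi u_2\le u_2,\qquad \tilde K_\varphi u_1=(1-\bar s)u_1,\qquad\text{where }\bar s(y):=\sum_tm_y(t)s(t).$$

Let $z(t):=\frac23\kappa t^{1/3}$. The numbers $s(t)$ are positive and $s(t)\sim\frac\kappa9t^{-2/3}$. Hence
$$\tfrac23s(t)z(t)^2\to\tfrac{8}{243}\kappa^3=\tfrac94\gamma_0^2.$$
So for every sufficiently large $L$ we have $\frac23s(t)\ge\frac94\gamma_2^2(z(t)+L)^{-2}$ for all $t\ge0$. By Jensen's inequality, $F(y)=\log\sum_tm_y(t)e^{z(t)}\ge\sum_tm_y(t)z(t)$. A second use of Jensen's inequality yields
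$$\tfrac23\bar s(y)\ge\tfrac94\gamma_2^2\,(F(y)+L)^{-2}\qquad\text{for all }y\in X.\tag{12}$$

*Step 3: a path along which $F$ varies slowly.* For $i=1,2$ and $t<\zeta$, let
$$Z_{i,t}:=\frac{u_i(y_{t+1})\,b_t(y_t)}{u_i(y_t)\,b_{t+1}(y_{t+1})},\qquad\text{so that}\quad\prod_{t<\zeta}Z_{i,t}=\frac{p}{2u_i(x)}.$$
The definitions of the chain and of $\varphi$ give
$$\hat E\sum_{t<\zeta}Z_{i,t}\le\int\frac{\tilde Ku_i(y,a)}{u_i(y)}\,\nu(dy,da)=\int\frac{\tilde K_\varphi u_i}{u_i}\,d\nu_X.$$
Put $Z_t:=\frac23Z_{1,t}+\frac13Z_{2,t}$. By Step 2, the sum $\sum_{t<\zeta}[Z_t-1+\frac23\bar s(y_t)]$ has nonpositive expectation. Fix a path that has the almost sure properties in Step 1 and on which this sum is nonpositive.

Let $Y_t:=F(y_t)+L$, and define $D(d):=\log(\frac23e^{-d/3}+\frac13e^{2d/3})$. Since $\log(Z_{2,t}/Z_{1,t})=Y_{t+1}-Y_t$, we have
$$Z_t-1\ge\log Z_t=\tfrac23\log Z_{1,t}+\tfrac13\log Z_{2,t}+D(Y_{t+1}-Y_t).$$
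Summing over $t$ and using (12), we get
$$\mathcal E:=\sum_{t<\zeta}\Big[D(Y_{t+1}-Y_t)+\frac{9\gamma_2^2}{4Y_t^2}\Big]\le\log\frac{2u_2(x)}{p}-\frac23F(x).\tag{13}$$

*Step 4: a lower bound for $\mathcal E$.* We claim that, if $L$ is large enough,
$$D(Y'-Y)+\frac{9\gamma_1^2}{4Y^2}\ge\gamma\,\Big|\log\frac{Y'}{Y}\Big|\qquad\text{for all }Y,Y'\ge L.\tag{14}$$
The function $D$ is convex, and $D(d)\sim d^2/9$ as $d\to0$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2\gamma_1\ge\gamma$. Then choose $\delta\in(0,1]$ such that $D(d)\ge(1-\varepsilon)^2d^2/9$ for $|d|\le\delta$. Write $d=Y'-Y$.

- Suppose $|d|\le\delta$. By the arithmetic-geometric mean inequality, the left side of (14) is at least $(1-\varepsilon)\gamma_1|d|/Y$. If $L\ge1/\varepsilon$, then $|\log(Y'/Y)|\le|d|/((1-\varepsilon)Y)$.
- Suppose $|d|>\delta$. By convexity, $D(d)\ge(1-\varepsilon)^2\delta|d|/9$, while $|\log(Y'/Y)|\le|d|/L$.

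This proves the claim. Fix $L$, depending only on $\kappa$ and $\gamma$, such that (12) and (14) both hold.

Let $Y^*:=\max_{t\le\zeta}Y_t$ and $\eta:=\frac94(\gamma_2^2-\gamma_1^2)$. The sequence $Y_t$ starts at $Y_0$, reaches $Y^*$, and ends at $Y_\zeta=L$ after more than $n$ steps. By (14) and the inequality $v\ge\log v$,
$$\mathcal E\ge\gamma\log\frac{(Y^*)^2}{Y_0L}+\frac{\eta n}{(Y^*)^2}\ge\gamma\log\frac{\eta n}{\gamma Y_0L}.$$
Comparing this with (13), we conclude that
$$p\le2u_2(x)\Big(\frac{\gamma L}{\eta n}\Big)^{\gamma}(F(x)+L)^\gamma e^{-2F(x)/3}\le c(\kappa,\gamma)\,n^{-\gamma}H(x).\qquad■$$

*Proof of Theorem 4.1(a).* Choose $\kappa'\in(\kappa_1,\kappa)$ and $\gamma\in(1,(\kappa'/\kappa_1)^{3/2})$. Apply Lemma 5.1(i) with $\Gamma=\Phi$ and $\tilde g=g_{\kappa'}$. It shows that the function $H$ formed with $\kappa'$ is at most $cV$. Theorem 4.3 and (5) then give $\sum_n\|U_n\|_V<\infty$, and Lemma 5.2 applies. ■

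## 6. The examples

Both examples describe loans that must be repaid twice over in the next period. A loan is profitable only in the last period, so it is useful only to a controller who knows the horizon.

The actions are $1$ and $2$. The state space consists of a state $z$ and, for each $j\ge1$, a finite block $B_j$ with an entrance $e_j\in B_j$, a loan state $\ell_j$, and a repayment state $r_j$. The transitions have the following form.

- From $B_j$, either action leads into $B_j\cup\{\ell_j,z\}$. It leads to $z$ with probability at least $\delta_j\in(0,1)$. Action $1$ never leads to $\ell_j$.
- Under either action, $\ell_j$ leads to $r_j$, and $r_j$ leads to $z$.
- Under either action, $z$ leads to $e_j$ with probability $p_j$, and to itself with the remaining probability.

The cost is $-L_j$ at $\ell_j$, $2L_j$ at $r_j$, and $0$ elsewhere.

For the process started at $e_j$, let $T_j$ be the time at which it reaches $\ell_j$, with $T_j=\infty$ if it reaches $z$ first. Let $q_j(k)$ be the largest probability of $\{T_j=k\}$ among the sequences of $k$ actions under which $T_j<k$ is impossible. These quantities do not depend on $p_j$ or $L_j$.

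**LEMMA 6.1.** *Let $g$ be subgeometric, let $\Gamma$ be $\mathbf F$ or $\Phi$, and suppose that*
$$G:=\sup_j\sup_{\varphi\in\Gamma}E_{e_j}^\varphi[g(T_j);T_j<\infty]<\infty.\tag{15}$$
*Let $0<\omega_n\to\infty$, and suppose that for some summable sequence $\varepsilon_j>0$,*
$$\frac1{\omega_n}\sum_{1\le k\le n/2}\ \sum_j\varepsilon_jq_j(k)\to\infty.\tag{16}$$
*Then $p_j$, $L_j$, $W$ and $V$ can be chosen so that the model is an $\omega_n$-counterexample satisfying $E(\Gamma,g)$.*

*Proof.* Put $G':=1+4g(1)G$, and choose $\eta>0$ with $\eta\sum_j\varepsilon_j\le1/(12g(1)G')$. Define
$$L_j:=\sum_{t\ge0}g(t)(1-\delta_j)^t,\qquad p_j:=\eta\varepsilon_j/L_j.$$
Since $g$ is subgeometric, $1/\delta_j\le L_j<\infty$. Let $W:=2L_j$ at $\ell_j$ and $r_j$, and $W:=1$ elsewhere. Take $S=\{z\}$ in (3), and put
$$V(x):=\sup_{\varphi\in\Gamma}E_x^\varphi\sum_{t<\tau}g(t)W(x_t)\ge W(x).$$

*Verification of Assumption 2.1.* For $x\in B_j\cup\{\ell_j,r_j\}$, every policy satisfies
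$$P_x^\sigma(\tau>t)\le(1-\delta_j)^{t-2}\qquad(t\ge2).\tag{17}$$
So $V$ is finite at these states. By (15), $V(e_j)\le G'L_j$, and hence $g(1)\sum_jp_jV(e_j)\le1/2$. It follows that
$$E_z^\varphi\sum_{1\le t<\tau}g(t)W(x_t)\le\tfrac12\qquad\text{for all }\varphi\in\Gamma.\tag{18}$$
Thus $V$ and $QV$ are finite everywhere. The other requirements are immediate.

*Verification of $E(\Gamma,g)$.* Fix $\varphi\in\Gamma$. Put $\nu_t:=P_z^\varphi(x_t\in\cdot,\ t<\tau)$ and $m_t:=\nu_t(X)$. Put $u_n:=P_z^\varphi(x_n=z)$ and $u'_n:=u_n-u_{n-1}$, with $u_{-1}=0$.

Decomposing at the last visit to $z$ gives $P_\varphi^n(z,\cdot)=(u*\nu)_n$. Taking total masses shows that $u'$ is the convolution inverse of $m$. Now $m_0=1$, and $\sum_{t\ge1}g(t)m_t\le1/2$ by (18). Since $g$ is submultiplicative, the Neumann series gives $\sum_ng(n)|u'_n|\le2$. Consequently $\sum_ng(n)\|(u'*\nu)_n\|_W\le3$.

The partial sums of $u'*\nu$ are the measures $P_\varphi^n(z,\cdot)$. So these converge to an invariant probability measure $\mu_\varphi$, with
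$$\mu_\varphi W\le3,\qquad\|P_\varphi^n(z,\cdot)-\mu_\varphi\|_W\le3/g(n).$$
For a general initial state, decomposing at $\tau$ gives
$$\|P_\varphi^n(x,\cdot)-\mu_\varphi\|_W\le E_x^\varphi[W(x_n)+3;n<\tau]+\frac{3E_x^\varphi g(\tau)}{g(n)}\le\frac{(4+3g(1))V(x)}{g(n)}.$$

*The costs of a fixed policy.* Let $h(\ell_j):=L_j$, $h(r_j):=2L_j$, and $h:=0$ elsewhere. With $f\equiv1$, the triplet $(0,h,f)$ satisfies (2), and $J_n(f,\cdot)=h$ for $n\ge2$.

For any $\sigma$ and $x$, let $\Lambda_n:=\sum_jL_j\sum_{1\le t<n}P_x^\sigma(x_t=\ell_j)$ be the expected amount borrowed at times $1,\dots,n-1$. Then
$$J_n(\sigma,x)=h(x)+2\Lambda_{n-1}-\Lambda_n\qquad(n\ge2).\tag{19}$$
Apart from one possible loan in the initial block, each visit to $\ell_j$ requires its own jump from $z$ to $e_j$. Since $\sum_jp_jL_j<\infty$, it follows that $\Lambda_n=O(n)$.

The nondecreasing sequence $\Lambda_n$ can therefore more than double at only $O(\log N)$ of the indices $n\le N$. At all other indices $n\geq2$, (19) gives $J_n(\sigma,x)\ge h(x)\ge0$. This proves (a) of Definition 2.6, and it shows that (c) follows from (b).

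*The optimal $n$-stage costs.* By (17) and a decomposition at the last visit to $z$,
$$P_x^\sigma(x_t\ne z)\le o(1)+\sum_jp_j(2+1/\delta_j)\le o(1)+\tfrac14\qquad(t\to\infty),$$
uniformly in $\sigma$. So $P_x^\sigma(x_t=z)\ge1/2$ for all large $t$ and all $\sigma$.

Given a large horizon $n$, use the following policy. If the process jumps from $z$ to $e_j$ and arrives at time $n-1-k$, where $1\le k\le n/2$, follow a sequence of actions attaining $q_j(k)$ until the block is left. In all other situations use action $1$. Then $\Lambda_{n-1}=0$, and (19) gives
$$J_n^*(x)\le h(x)-\frac\eta2\sum_{1\le k\le n/2}\ \sum_j\varepsilon_jq_j(k).$$
Together with (16), this proves (b). ■

*Proof of Theorem 3.1(b).* Let $B_j=\{e_j\}$. Action $1$ stays at $e_j$ with probability $1-1/(2j)$, and action $2$ leads to $\ell_j$ with probability $1/2$. The remaining probability goes to $z$.

Under a deterministic stationary policy, $T_j$ is $1$ or $\infty$. So (15) holds for $\Gamma=\mathbf F$. On the other hand, waiting $k-1$ times and then leaving gives
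$$q_j(k)\ge\tfrac12\big(1-\tfrac1{2j}\big)^{k-1}\ge\tfrac14\qquad(1\le k\le j).$$
Since $\omega_n/n\to0$, we can choose a summable sequence $\varepsilon_j>0$ with $\sum_{j\ge n}\varepsilon_j\ge(\omega_n/n)^{1/2}$. The double sum in (16) is then at least $c(n\omega_n)^{1/2}$ for $n\ge2$, and Lemma 6.1 applies. ■

For randomized stationary policies we replace the waiting state by a corridor. Fix $\beta>0$ and put $s_i:=e^{-\beta/i}$. Let $B_j$ be a copy of $\{1,\dots,j\}$, with $e_j=1$.

- Action $1$ at a site $i<j$ leads to $i+1$ with probability $s_i$.
- Action $2$ at a site $i>1$ leads to $i-1$ with probability $s_{i-1}$.
- Action $2$ at site $1$ leads to $\ell_j$ with probability $1/2$.

All remaining probability goes to $z$. Using action $1$ for $m-1$ steps and then action $2$ for $m$ steps shows that
$$q_j(2m-1)\ge\tfrac12\prod_{i<m}s_i^2\ge\tfrac12(em)^{-2\beta}\qquad(1\le m\le j).\tag{20}$$

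**LEMMA 6.2.** *If $2\beta>(\kappa/\kappa_0)^{3/2}$, these blocks satisfy (15) with $\Gamma=\Phi$ and $g=g_\kappa$.*

*Proof.* Fix $j$ and $\varphi$, and let $\varphi_i$ be the probability of action $1$ at site $i$. Let $\Omega_m$ be the event that $T_j<\infty$ and that the largest site visited before $T_j$ is $m$. On $\Omega_1$ we have $T_j=1$.

Now fix $2\le m\le j$, and put $\lambda:=e^{\beta/m}$. Let $\mathsf A$ be the symmetric $m\times m$ matrix with entries
$$\mathsf A_{i,i+1}=\mathsf A_{i+1,i}:=\lambda s_i\sqrt{\varphi_i(1-\varphi_{i+1})}\qquad(1\le i<m),$$
and zeros elsewhere. Put $\mathsf G:=\sum_{t\ge0}\mathsf A^t$.

A closed walk on $\{1,\dots,m\}$ crosses each edge equally often in the two directions. So if it has length $t$, its probability multiplied by $\lambda^t$ equals the product of the entries of $\mathsf A$ along it. Splitting the walk at its first visit to $m$ gives
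$$E_{e_j}^\varphi[\lambda^{T_j-1};\Omega_m]\le\mathsf G_{1m}\mathsf G_{m1}=\mathsf G_{m1}^2.\tag{21}$$

For $1\le i<m$, put $\xi_i:=\big(2\beta(\frac1i-\frac1{m-1})\big)^{1/2}$. Since $\cosh\xi\le e^{\xi^2/2}$,
$$\lambda s_i\cosh\xi_i\le\exp\Big(-\frac{\beta}{m(m-1)}\Big)=:1-\delta.$$
Hence, for every $y\in\mathbb R^m$,
$$\sum_{i<m}2\mathsf A_{i,i+1}\cosh(\xi_i)\,|y_iy_{i+1}|\le(1-\delta)\sum_{i<m}\big[\varphi_iy_i^2+(1-\varphi_{i+1})y_{i+1}^2\big]\le(1-\delta)|y|^2.\tag{22}$$
In particular $\|\mathsf A\|<1$, and so $\mathsf G=(I-\mathsf A)^{-1}$.

Put $\Xi_i:=\sum_{k<i}\xi_k$ and $y_i:=e^{\Xi_i}\mathsf G_{i1}$. Multiply the $(i,1)$ entry of the identity $(I-\mathsf A)\mathsf G=I$ by $e^{2\Xi_i}\mathsf G_{i1}$, and sum over $i$. By (22),
$$y_1=|y|^2-\sum_{i<m}2\mathsf A_{i,i+1}\cosh(\xi_i)\,y_iy_{i+1}\ge\delta|y|^2.$$
Thus $|y|\le1/\delta$, and $\mathsf G_{m1}\le e^{-\Xi_m}/\delta$. Here $1/\delta=O(m^2)$. Moreover, by convergence of Riemann sums,
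$$\Xi_m\sim\sqrt{2\beta m}\int_0^1\sqrt{1/v-1}\,dv=\frac\pi2\sqrt{2\beta m}.$$

Maximizing over $t\ge0$ shows that $\kappa t^{1/3}-\beta t/m\le2(\kappa/3)^{3/2}(m/\beta)^{1/2}$. Combining this with (21), we get
$$E_{e_j}^\varphi[g_\kappa(T_j);\Omega_m]\le cm^4\exp\Big\{\Big(2(\kappa/3)^{3/2}\beta^{-1/2}-\pi\sqrt{2\beta}+o(1)\Big)\sqrt m\Big\}.$$
The right side does not depend on $j$ or $\varphi$. It is summable in $m$ when $2\beta>(2\kappa/3)^{3/2}/\pi=(\kappa/\kappa_0)^{3/2}$. ■

*Proof of Theorem 4.1(b).* Choose $\beta$ and $\varepsilon>0$ with $2\beta>(\kappa/\kappa_0)^{3/2}$ and $2\beta+\varepsilon<1-\theta$. Lemma 6.2 gives (15). Take $\varepsilon_j:=j^{-1-\varepsilon}$. By (20), the terms with $j\ge n$ contribute at least $cn^{1-2\beta-\varepsilon}$ to the double sum in (16) for large $n$. So Lemma 6.1 applies with $\omega_n=n^\theta$. ■

**REMARK 6.3.** The choice of $p_j$, $L_j$, $W$ and $V$ in Lemma 6.1 uses only (15). It can therefore be made for any $\kappa>0$ and any $\beta$ with $2\beta>(\kappa/\kappa_0)^{3/2}$. With $S=\{z\}$ we then have $H=V$ and $H(e_j)\le G'L_j$, while (20) gives $U_{2j-1}(e_j)\ge L_j(ej)^{-2\beta}$. So (4) forces $\gamma\le2\beta$. This proves Remark 4.4(a).

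## 7. Concluding remarks and open problems

The theorems above concern hypotheses placed on the stationary policies alone. For deterministic stationary policies and unbounded costs, they confirm the doubt expressed by HV: the geometric rate cannot be relaxed. For randomized stationary policies it can be relaxed down to the exponent $1/3$, and no further. Slower rates remain usable when there is separate control of nonstationary policies, as Lemma 5.2 shows.

We have determined the critical exponent but not the critical constant. Let $\kappa_*$ be the infimum of the numbers $\kappa$ for which Assumption 2.1 and $E(\Phi,g_\kappa)$ imply regularity. Theorem 4.1 gives
$$\pi\le(2\kappa_*/3)^{3/2}\le9/2.$$
Is the corridor extremal, so that $\kappa_*=\kappa_0$? We also do not know the best polynomial rate in Proposition 3.2, or the thresholds for unbounded costs that are bounded below.
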